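# Optimality of Non-Restarting CUSUM Charts under Worst-Case False Signal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau and Gandy (2012) showed that non-restarting cumulative sum (CUSUM) charts minimise both worst-case delays when observations switch repeatedly between two known distributions. Their constraint on false signals refers only to the most favourable past, and it leaves the upper boundary of the charts undetermined. We solve the problem exactly when the run length to a false signal must also be guaranteed after the least favourable past. The solution is again a pair of non-restarting charts, now with the upper boundary at or below the threshold. The earlier theorem is a special case. For a small normal shift with Kullback–Leibler number $I$ and a guaranteed run length $a$, the optimal boundary is close to $\log(1+Ia)$ and the optimal delay is close to $\log(1+Ia)/I$. Under this guarantee the earlier charts can be slower by an arbitrarily large factor.

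## 1 Introduction

The cumulative sum (CUSUM) chart of Page (1954) monitors independent observations $X_t$ ($t\in\mathbb N=\{1,2,\dots\}$) for a change from an in-control distribution $F_0$ to an out-of-control distribution $F_1$. It accumulates the log-likelihood ratios $Y_t=\log (dF_1/dF_0)(X_t)$. For instance, $Y_t=\Delta(X_t-\Delta/2)$ for a change from $N(0,1)$ to $N(\Delta,1)$.

Some processes, such as the performance of a hospital, move in and out of control repeatedly and cannot be reset. For these, Gandy and Lau (2013) proposed capping the chart and letting it run on after a signal. We use their recursion, but compare it with the threshold before the cap is applied.

**Definition 1.** The chart with upper boundary $h\ge0$ and threshold $k\ge0$ is
$$R_t=\min\{\max(R_{t-1}+Y_t,0),h\},\qquad R_0=0. \tag{1}$$
It signals at every time $t$ at which $R_{t-1}+Y_t>k$.

For $h\ge k>0$ this is, apart from ties, the usual rule $R_t\ge k$. For $h=0$ it is a Shewhart chart. The range $0<h<k$ lies between the two.

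Lorden (1971) introduced the worst-case delay for a single change, and Moustakides (1986) and Ritov (1990) proved that Page's chart minimises it. Lau and Gandy (2012) extended this to repeated changes, using the charts (1) with $h\ge k$. Exact results are also known for exponential penalties (Poor, 1998), continuous time (Moustakides, 2004), uncertain distributions (Unnikrishnan et al., 2011) and other detection criteria (Tajer, 2026; Tajer and Heydari, 2026). None of these constrains the run length to a false signal after an unfavourable past. Alternatives to the average run length are discussed by Mei (2008), Kuhn et al. (2019) and Ramdas (2026), but their conditions also average over the earlier observations. We know of no earlier solution of the problem in which the run length is guaranteed after every past.

To see why the past matters, take the first example of Lau and Gandy (2012), where $F_0=N(-1/2,1)$, $F_1=N(1/2,1)$, $h=16$ and $k=8$. By their criterion the average run length to a false signal exceeds $e^8$. Now suppose that an out-of-control period ends with the chart at $16$. The next observation gives a false signal unless it falls below $-8$, so the conditional run length is essentially $1$. In a model with repeated changes, such a past is routine.

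Section 2 recalls the earlier theorem and solves the problem with a guarantee after every past, first for run lengths and then for probabilities. Section 3 determines the upper boundary and measures the gain for normal observations. Section 4 contains closing remarks, and the proofs are in the appendices.

## 2 Optimality

After fixing notation, we state the result of Lau and Gandy (2012) and then strengthen its constraint.

### 2.1 Notation

We keep the assumptions of Lau and Gandy (2012). The distributions $F_0$ and $F_1$ are known and mutually absolutely continuous, and $Y_1$ has no atoms under them. The set $\mathcal P$ consists of the laws under which the $X_t$ are independent, each with distribution $F_0$ or $F_1$. We write $P_j$ and $E_j$ when every $X_t$ has distribution $F_j$, and $\mathcal F_t=\sigma(X_1,\dots,X_t)$.

**Definition 2.** A signal process is an adapted sequence $Z=(Z_t)$ with values in $\{0,1,\emptyset\}$, meaning in-control, out-of-control and no signal. Its first signal $j$ from time $n$ onwards occurs at $\tau^j_n(Z)=\inf\{t\ge n:Z_t=j\}$.

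Randomised signal processes are covered by attaching an independent uniform variable to each observation.

The performance of a chart will be expressed through a sequential test.

**Definition 3.** Let $W_t=Y_1+\dots+Y_t$ and $W_0=0$. For $0\le h\le k$ and $j\in\{0,1\}$, let
$$N=\inf\{t\ge1:W_t\notin(k-h,k]\},\qquad m_j=E_jN,\qquad \pi_j=P_j(W_N>k). \tag{2}$$

This is a sequential probability ratio test that rejects $F_0$ if $W_N>k$. When $h<k$, both of its boundaries lie above its starting point.

### 2.2 The Lau and Gandy (2012) Optimality Result

For $j\in\{0,1\}$, let
$$\mathbf C^j(Z)=\sup_{n\in\mathbb N}\operatorname{ess\,sup}E_j\{\tau_n^j(Z)-n+1\mid\mathcal F_{n-1}\},$$
$$B^j(Z)=\inf_{n\in\mathbb N}\operatorname{ess\,sup}E_{1-j}\{\tau_n^j(Z)-n+1\mid\mathcal F_{n-1}\}.$$
The observations are independent and all laws in $\mathcal P$ are equivalent on $\mathcal F_{n-1}$. These quantities are therefore unchanged if the observations before time $n$ follow any other pattern of states. (Lau and Gandy print $F_j$ in the definition of $B^j$; their text makes clear that $F_{1-j}$ is meant.)

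Throughout we assume that
$$c_1>1/P_0(Y_1>0),\qquad c_0>1/P_1(Y_1<0), \tag{3}$$
so that Page's charts with these average run lengths have positive thresholds.

Let $R^1$ be the chart (1) with parameters $(h_1,k_1)$. Let $R^0$ be the chart with parameters $(h_0,k_0)$ and increments $-Y_t$. In the notation of Lau and Gandy, $R^1=R^L$ and $R^0=h_0-R^U$. Their Theorem 1 says that these two charts minimise $\mathbf C^0$ and $\mathbf C^1$ subject to $B^j\ge c_j$, for suitable thresholds and any common upper boundary $h\ge\max(k_0,k_1)$.

The essential supremum in $\mathbf C^j$ selects the worst past, because long delays are undesirable. In $B^j$ it selects the best past.

### 2.3 Main Result

**Definition 4.** The guaranteed run length to a false signal $j$ is
$$A^j(Z)=\inf_{n\in\mathbb N}\operatorname{ess\,inf}E_{1-j}\{\tau_n^j(Z)-n+1\mid\mathcal F_{n-1}\}.$$

A bound on $A^j$ holds whatever the earlier states, observations and signals were. For constants $1\le a_j\le c_j$, consider the problem
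$$\begin{cases}\mathbf C^0(Z)\to\min,\quad \mathbf C^1(Z)\to\min,\\ A^j(Z)\ge a_j,\quad B^j(Z)\ge c_j\qquad(j=0,1).\end{cases} \tag{4}$$
The case $a_j=1$ is the problem of Section 2.2. Since $A^j\le B^j$, the case $a_j=c_j$ constrains the worst past alone.

**Theorem 1.** *There are constants $0\le h_j\le k_j$ such that*
$$Z_t^*=\begin{cases}1,&R^1_{t-1}+Y_t>k_1,\\ 0,&R^0_{t-1}-Y_t>k_0,\\ \emptyset,&\text{otherwise}\end{cases} \tag{5}$$
*solves (4). More precisely, the problem*
$$\frac{m_1}{\pi_1}\to\min\quad\text{over }0\le h\le k,\quad\text{subject to}\quad\frac1{\pi_0}\ge a_1,\quad\frac{m_0}{\pi_0}\ge c_1, \tag{6}$$
*has a solution, and any solution can serve as $(h_1,k_1)$. The minimum in (6) equals $\mathbf C^1(Z^*)$ and is a lower bound on $\mathbf C^1(Z)$ for every $Z$ with $A^1(Z)\ge a_1$ and $B^1(Z)\ge c_1$. If $a_1=1$, one may take $h_1=k_1$ with $m_0/\pi_0=c_1$. The pair $(h_0,k_0)$ is found by exchanging $F_0$ and $F_1$.*

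The proof is in Appendix 1.

Signal $1$ requires $Y_t>0$ and signal $0$ requires $Y_t<0$, so the cases in (5) never overlap. Raising $h_j$ above $k_j$ changes neither $\mathbf C^j$ nor $B^j$, since both are attained when the chart is at $0$. Hence the case $a_0=a_1=1$ gives the theorem of Lau and Gandy. Their proof reduces the problem to the single-change theorem, which cannot take $A^j$ into account. Our proof does not use that theorem.

### 2.4 Probability of a False Signal

A long mean run length is compatible with a sizeable chance of an early false signal. To control this chance, fix $\beta_j\in[0,1]$ and require
$$P_{1-j}\{\tau_n^j(Z)\le\sigma\mid\mathcal F_{n-1}\}\le\beta_j\mathbf 1\{n>1\}+\frac{E_{1-j}(\sigma-n+1\mid\mathcal F_{n-1})}{c_j} \tag{7}$$
almost surely, for every $n\in\mathbb N$ and every bounded stopping time $\sigma\ge n-1$.

For $n=1$ this is the optional-horizon condition used by Ramdas (2026). For later $n$, the constant $\beta_j$ limits the risk inherited from the past. In particular, under any $P\in\mathcal P$, an in-control period of length $L$ contains an out-of-control signal with probability at most $\beta_1+L/c_1$.

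**Theorem 2.** *There is a pair $0\le h_1\le k_1$ with $m_0/\pi_0=c_1$ such that either $(1-\beta_1)m_0=1$, or $h_1=k_1$ and $(1-\beta_1)m_0\le1$. Choose $(h_0,k_0)$ in the same way with $F_0$ and $F_1$ exchanged. Then $Z^*$ satisfies (7), and every signal process $Z$ satisfying (7) has*
$$\mathbf C^j(Z)\ge E_j\tau_1^j(Z)\ge E_j\tau_1^j(Z^*)=\mathbf C^j(Z^*).$$
*The second inequality is strict unless $\tau_1^j(Z)=\tau_1^j(Z^*)$ almost surely.*

The proof is in Appendix 2.

The choice $\beta_j=1$ gives Page's stopping time. The choice $\beta_j=0$ gives a Shewhart chart, for which other optimality properties are known (Moustakides, 2014). Every intermediate chart whose run length is finite and satisfies (3) is exactly optimal for its own values of $c_j$ and $\beta_j$.

## 3 Upper Boundary

We now take $a_1=c_1=a$ in (4) and write $D(a)$ for the optimal value of $\mathbf C^1$. The statements for in-control signals are symmetric.

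Call a signal process *classical* if its first out-of-control signal is Page's stopping time with some threshold $k>0$. This includes the charts of Lau and Gandy for every $h\ge k$, as well as restarted CUSUM charts.

### 3.1 Determining the Boundary

**Theorem 3.** *We have*
$$D(a)=\min\frac{E_1(\text{sample size})}{P_1(\text{reject }F_0)},$$
*where the minimum is over all sequential tests, possibly randomised, that take at least one observation and satisfy $P_0(\text{reject }F_0)\le1/a$. It is attained by the test (2) for a pair with $0\le h<k$ and $\pi_0=1/a$. If $Y_1$ has support $\mathbb R$, this pair is the only solution of (6), and no classical signal process is optimal.*

The proof is in Appendix 3.

Thus, for normal observations among others, the single requirement $A^1\ge a$ fixes both parameters of the chart. It also places the upper boundary strictly below the threshold, outside the range considered by Lau and Gandy.

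### 3.2 Practical Implications

The next result gives a design rule for small normal shifts. Its error bounds do not depend on $a$.

**Theorem 4.** *Let $F_0=N(0,1)$ and $F_1=N(\Delta,1)$, with $0<\Delta\le1/2$ and $a\ge3$. Put $I=\Delta^2/2$ and $\delta=\Delta\sqrt{\log(1/\Delta)}$. The following hold with an absolute constant $K$.*

*(a) The optimal delay and the optimal upper boundary $h$ satisfy*
$$-K\delta\le I\,D(a)-\log(1+Ia)\le K\Delta,\qquad |h-\log(1+Ia)|\le K\sqrt\delta .$$

*(b) Every classical $Z$ with $A^1(Z)\ge a$ has $I\,\mathbf C^1(Z)\ge\log(\Delta a)-K$.*

*(c) Every $Z$ with $B^1(Z)\ge a$ has $I\,\mathbf C^1(Z)\ge\log(1+Ia)-1-K\Delta$.*

The proof is in Appendix 4. It shows that the upper bound on the delay in (a) is achieved by setting $h=\log(1+Ia)$ and taking the smallest $k\ge h$ with $\pi_0\le1/a$.

Parts (a) and (c) show that replacing the best past by the worst past costs at most $(1+K\Delta)/I$ observations, however large $a$ is.

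Part (b) shows that it can cost far more to obtain the same guarantee by raising the threshold of a classical chart. Take $a=\Delta^{-2}$ and let $\Delta\to0$. Then $I\,D(a)\to\log(3/2)$, whereas a classical process has $I\,\mathbf C^1\ge\log(1/\Delta)-K$. The ratio of the two delays tends to infinity.

## 4 Discussion

Non-restarting CUSUM charts remain exactly optimal when false signals are controlled after every past, provided the upper boundary may lie below the threshold. The two boundaries then have matching roles. The lower one limits how much the past can delay a true signal, and the upper one limits how much it can hasten a false signal.

Lemma 3 below also gives a comparison history by history. Suppose all conditional in-control run lengths of a signal process lie between the smallest and largest of those of a chart. Whenever its conditional run length is at least that of the chart at level $r$, so is its conditional delay. This is an exact optimality property of the head start of Lucas and Crosier (1982).

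The results have some limits. During an out-of-control period the optimal chart signals repeatedly, with mean spacing $1/\pi_1$, rather than continuously. The two charts generally have different upper boundaries, so they need not coalesce. As in Lau and Gandy (2012), the criteria show that restarting is unnecessary, but they do not penalise it. Likelihood ratios with atoms would require randomisation and are not treated here.

## Appendix 1: Proof of Theorem 1

The criteria with index $j$ involve only the signals $j$, so by symmetry we treat $j=1$. Write $\eta=k-h\ge0$.

We first record some facts about the test (2).

- Since $Y_1$ has no atoms and $E_0e^{Y_1}=1$, it takes both signs with positive probability. Exit times of $W$ from bounded intervals therefore have finite mean.
- Almost surely no $W_t$ with $t\ge1$ equals $\eta$ or $k$. By dominated convergence, $m_j$ and $\pi_j$ are continuous in $(h,k)$.
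- A change of measure gives $\pi_0=E_1(e^{-W_N};W_N>k)\le e^{-k}\pi_1$.
- Both $\pi_j$ are positive if $P_0(Y_1>\eta)>0$. Otherwise both vanish and the chart never signals.

For the chart started at $R_0=r\in[0,h]$, let $g(r)$ and $d(r)$ be the mean times to the first signal under $P_0$ and $P_1$.

The first lemma extends Page's formula for the average run length. Its proof uses the duality between reflecting and absorbing barriers (Siegmund, 1976).

**Lemma 1.** *If $\pi_0>0$, then*
$$g(r)=\frac1{\pi_0}\sum_{t\ge0}P_0(N>t,\,W_t\le k-r),\qquad d(r)=\frac1{\pi_1}\sum_{t\ge0}P_1(N>t,\,W_t\le k-r). \tag{8}$$
*The chart has*
$$A^1=g(h)=1/\pi_0,\qquad B^1=g(0)=m_0/\pi_0,\qquad \mathbf C^1=d(0)=m_1/\pi_1. \tag{9}$$

*Proof.* The inequality $R_i+s>k$ is true if $s>k$ and false if $s\le\eta$. For $s\in(\eta,k]$ we have $0\le k-s<h$, so for $i\ge1$ it is equivalent to $R_{i-1}+Y_i+s>k$.

Apply this repeatedly to the event $R_{t-1}+Y_t>k$, and then reverse the order of $Y_1,\dots,Y_t$. Under $P_j$, the probability of a signal at time $t$ is
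$$p_t(r)=P_j(N\le t,\,W_N>k)+P_j(N>t,\,W_t>k-r).$$
Hence $p_t(h)\to\pi_j$ and $p_t(h)-p_t(r)=P_j(N>t,\,W_t\le k-r)$.

Let $T$ be the first signal time from $r$, and let $u_r(z)=\sum_{t\ge1}p_t(r)z^t$ for $0<z<1$. The chart is at $h$ after each signal, so $u_r=(E_jz^T)(1+u_h)$. Therefore
$$\sum_{t\ge0}z^tP_j(N>t,\,W_t\le k-r)=1+u_h-u_r=(1-z)(1+u_h)\sum_{t\ge0}z^tP_j(T>t).$$
As $z\uparrow1$ we have $(1-z)(1+u_h)\to\pi_j$, which gives (8).

The functions $g$ and $d$ are non-increasing. The event $R_n=0$ has positive probability for every $n$, and $R_n=h$ has positive probability for some $n$. The Markov property now gives (9). ∎

**Lemma 2.** *Let $b>1/P_0(Y_1>0)$ and $a\le b$. There is a chart with $h=k$ and $g(0)=b$. If this chart has $g(h)<a$, there is a chart with $0\le h\le k$, $g(0)=b$ and $g(h)=a$.*

*Proof.* Put $h=\theta k$ with $\theta\in[0,1]$, and let $q(\theta,k)=\pi_0/m_0=1/g(0)$. This function is continuous, with $q(\theta,0)=P_0(Y_1>0)>1/b$ and $q(\theta,k)\le e^{-k}$.

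It is also non-increasing in $k$. Indeed, $Q_t=h-R_t$ satisfies $Q_0=h$ and $Q_t=\min\{\max(Q_{t-1}-Y_t,0),h\}$, so it is pathwise non-decreasing in $h$. A signal occurs exactly when $Y_t>Q_{t-1}+\eta$. Thus increasing $h$ or $\eta$ can only remove signals.

It follows that the set $\{q=1/b\}$ is compact and that its section at each $\theta$ is a non-empty interval. Such a set is connected. The section at $\theta=1$ gives the first chart. On this set $g(h)=1/\pi_0$ is continuous, and it equals $b$ when $\theta=0$. The intermediate value theorem gives the second chart. ∎

The next lemma supplies the lower bound. Like the arguments of Moustakides (1986) and Ritov (1990), it uses the chart itself as a weight on histories. Here both reflections are accounted for by bounds on the in-control run length.

**Lemma 3.** *Fix a chart with $0\le h\le k$ and $\pi_0>0$, and put $\lambda=e^k\pi_0/\pi_1$. Let $\tau\ge1$ be a stopping time. Let $(G_t)_{t\ge0}$ be adapted, with $G_t=0$ on $\{\tau\le t\}$. Suppose that, almost surely on $\{\tau>t\}$,*

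1. *$G_t\le1+E_0(G_{t+1}\mid\mathcal F_t)$;*
2. *$0<G_t\le g(0)$;*
3. *$G_t\ge g(h)$, this being required only if $h<k$.*

*Then, for every $r\in[0,h]$,*
$$E_1\tau\ge d(r)+\lambda e^{-r}\{G_0-g(r)\}. \tag{10}$$
*If equality holds, $\tau$ is almost surely the first signal time of the chart started at $r$.*

*Proof.* For $y\in\mathbb R$, let $\bar y=\min\{\max(y,0),h\}$ and
$$\psi(y)=d(\bar y)-\lambda e^{-y}g(\bar y).$$
We first show that $\psi(y)$ has the sign of $y-k$. For $y\ge h$, (8) gives $\psi(y)=(1-e^{k-y})/\pi_1$. For $0\le y<h$,
$$P_1(N>t,\,W_t\le k-y)=E_0(e^{W_t};N>t,\,W_t\le k-y)\le e^{k-y}P_0(N>t,\,W_t\le k-y),$$
with strict inequality at $t=0$. Summing over $t$ gives $\psi(y)<0$. For $y<0$ we have $\psi(y)<\psi(0)\le0$.

Now define
$$\Theta(y,\gamma)=\lambda e^{-y}\gamma+\psi(y)\mathbf 1\{y\le k\},\qquad \Lambda(x,\gamma)=d(x)+\lambda e^{-x}\{\gamma-g(x)\}.$$
The sign of $\psi$ gives
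$$\Theta(y,0)\le0,\quad\text{strictly if }y<k. \tag{11}$$
If $\gamma$ satisfies the bounds in conditions 2 and 3, then
$$\Theta(y,\gamma)\le\Lambda(\bar y,\gamma),\quad\text{strictly if }y>k. \tag{12}$$
To check (12), use the identity
$$\Lambda(\bar y,\gamma)-\Theta(y,\gamma)=\lambda(e^{-\bar y}-e^{-y})\{\gamma-g(\bar y)\}+\psi(y)\mathbf 1\{y>k\}.$$
The last term is non-negative, and it is positive for $y>k$. The first term vanishes for $y\in[0,h]$. Its two factors are both non-positive for $y<0$, and both non-negative for $y>h$ when $h<k$. In the remaining case $y>h=k$, we have $\psi(k)=0$, and the whole expression equals $\lambda(e^{-k}-e^{-y})\gamma>0$.

Run the chart from $R_0=r$, and put $\hat R_{t+1}=R_t+Y_{t+1}$ and $M_t=\Lambda(R_t,G_t)\mathbf 1\{\tau>t\}$. Conditioning on the next observation gives
$$d(R_t)=1+E_1\big[d(R_{t+1})\mathbf 1\{\hat R_{t+1}\le k\}\mid\mathcal F_t\big],$$
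and the same equation holds for $g$ with $E_0$. For bounded $\mathcal F_{t+1}$-measurable $\xi$,
$$e^{-R_t}E_0(\xi\mid\mathcal F_t)=E_1(e^{-\hat R_{t+1}}\xi\mid\mathcal F_t).$$
These equations and condition 1 show that, on $\{\tau>t\}$,
$$M_t\le1+E_1\{\Theta(\hat R_{t+1},G_{t+1})\mid\mathcal F_t\}.$$

By (11) and (12), the variable
$$\varepsilon_{t+1}=\{M_{t+1}-\Theta(\hat R_{t+1},G_{t+1})\}\mathbf 1\{\tau>t\}$$
is non-negative. Taking expectations and summing over $t<H$ yields
$$M_0+\sum_{t=1}^HE_1\varepsilon_t\le E_1\min(\tau,H)+E_1M_H .$$
We may assume $E_1\tau<\infty$. Since $\Lambda(R_H,G_H)$ is bounded, $E_1M_H\to0$, and (10) follows.

Equality forces every $\varepsilon_t$ to vanish almost surely. By the strict parts of (11) and (12), $\hat R_t\ge k$ on $\{\tau=t\}$ and $\hat R_t\le k$ on $\{\tau>t\}$. Ties have probability zero, which proves the last claim. ∎

*Proof of Theorem 1.* Let $Z$ satisfy $A^1(Z)\ge a_1$, $B^1(Z)\ge c_1$ and $\mathbf C^1(Z)<\infty$. Put
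$$\Gamma_n=E_0\{\tau^1_{n+1}(Z)-n\mid\mathcal F_n\},\qquad b=\sup_{n\ge0}\operatorname{ess\,sup}\Gamma_n\ge c_1 .$$

We first show that $b<\infty$. Take an integer $L\ge2\mathbf C^1(Z)$. By Markov's inequality, every block of $L$ consecutive times contains a signal $1$ with conditional $P_1$-probability at least $1/2$, given the past. Since $F_1^{\otimes L}\ll F_0^{\otimes L}$, the conditional $P_0$-probability is at least some fixed $\epsilon>0$. Hence $b\le L/\epsilon$.

Lemma 2 provides a chart with $g(0)=b$ such that either $g(h)=a_1$, or $h=k$ and $g(h)\ge a_1$. By (9), it is feasible in (6).

Fix $n$. For almost every value of $(X_1,\dots,X_n)$, Lemma 3 applies to the subsequent observations, with
$$\tau=\tau^1_{n+1}(Z)-n,\qquad G_t=\Gamma_{n+t}\mathbf 1\{\tau>t\}.$$
Indeed, condition 1 holds with equality, and $a_1\le\Gamma_{n+t}\le b$. Taking $r=0$ gives
$$E_1\{\tau^1_{n+1}(Z)-n\mid\mathcal F_n\}\ge d(0)+\lambda(\Gamma_n-b).$$
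Take the essential supremum and then the supremum over $n$. This yields $\mathbf C^1(Z)\ge d(0)$. Thus every feasible signal process is matched or beaten by a feasible chart.

Next, (6) has a solution. It has a feasible point with finite objective, by Lemma 2 with $b=c_1$. A chart cannot signal before $|Y_1|+\dots+|Y_t|$ exceeds $k$, so $d(0)\to\infty$ as $k\to\infty$, uniformly in $h$. For large $M$, the set
$$\{(h,k):0\le h\le k,\ a_1\pi_0\le1,\ c_1\pi_0\le m_0,\ m_1\le M\pi_1\}$$
is therefore non-empty and compact, and $m_1/\pi_1$ is continuous on it. By (9) and the previous paragraph, any minimiser is optimal among all signal processes.

Finally, if $a_1=1$, the comparison chart can always be taken with $h=k$. For such charts, $g(0)$ and $d(0)$ are both non-decreasing in $k$. So a chart with $h=k$ and $g(0)=c_1$ is optimal. ∎

## Appendix 2: Proof of Theorem 2

Take $j=1$ and drop the index from $c_1$ and $\beta_1$. By (9), Lemma 2 with $b=c$ and $a=(1-\beta)c$ gives the required chart.

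For this chart, write $\tau_n=\tau^1_n(Z^*)$. The strong Markov property gives
$$\begin{aligned}g(R_{n-1})&=E_0\big[\min(\sigma,\tau_n)-n+1+g(R_\sigma)\mathbf 1\{\tau_n>\sigma\}\mid\mathcal F_{n-1}\big]\\&\le E_0(\sigma-n+1\mid\mathcal F_{n-1})+c\,P_0(\tau_n>\sigma\mid\mathcal F_{n-1}).\end{aligned}$$
Since $g(R_0)=c$ and $g\ge(1-\beta)c$, condition (7) holds.

Now let $Z$ satisfy (7), and put $\tau=\tau^1_1(Z)$. For a horizon $H$, define $G^H_H=c\mathbf 1\{\tau>H\}$ and, for $t<H$,
$$G_t^H=\mathbf 1\{\tau>t\}\min\{c,\ 1+E_0(G^H_{t+1}\mid\mathcal F_t)\}. \tag{13}$$
Let $\sigma\le H$ be the first $s\ge t$ at which $\tau\le s$ or $G_s^H=c$. On $\{\tau>t\}$ we have $\tau=\tau^1_{t+1}(Z)$, so (13) and (7) give
$$G_t^H=E_0(\sigma-t\mid\mathcal F_t)+c\,P_0(\tau>\sigma\mid\mathcal F_t)\ge c-c\beta\mathbf 1\{t>0\}.$$

As $H$ increases, $G_t^H$ decreases to a limit $G_t$. The limit satisfies the recursion (13) and the same lower bound. In particular $G_0=c=g(0)$, and conditions 1–3 of Lemma 3 hold. That lemma with $r=0$ gives $E_1\tau\ge d(0)$, together with the statement about equality. The remaining relations follow from the definition of $\mathbf C^1$ and from (9). ∎

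## Appendix 3: Proof of Theorem 3

We use an auxiliary Bayes problem, as in Wald and Wolfowitz (1948). Extend the notation $N$, $m_1$, $\pi_0$, $\pi_1$ to any randomised test with $N\ge1$ and $m_1<\infty$.

Let $D$ be the infimum of $m_1/\pi_1$ over such tests with $\pi_0\le1/a$. Then $D>1$. Otherwise some sequence of these tests would reject at the first observation with $P_1$-probability tending to $1$, and this would force $\pi_0\to1$.

For $w\ge0$, define
$$V(w)=\inf(m_1-D\pi_1+w\pi_0)=\inf E_1\big[N+(we^{-W_N}-D)\mathbf 1\{\text{reject}\}\big],$$
where the infimum is over tests of any level. The function $V$ is concave with slopes in $[0,1]$. Also $V\le1$ and $V(0)=1-D<0$.

The attainable triples $(m_1,\pi_0,\pi_1)$ form a convex set that contains a point with $\pi_0=0$. The infimum of $m_1-D\pi_1$ subject to $\pi_0\le1/a$ is $0$. By Lagrange duality, $V(w)-w/a$ has maximum $0$, attained at some $\kappa\ge0$. Since $V(0)<0$, we have $\kappa>0$.

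The problem defining $V$ has unit sampling cost and bounded optimal terminal cost. Standard optimal stopping theory (Chow et al., 1971) gives
$$V(w)=1+E_1\min\{0,\ we^{-Y_1}-D,\ V(we^{-Y_1})\}. \tag{14}$$
It also shows that a test attains $V(\kappa)$ exactly when, almost surely, it accepts, rejects or continues according to a smallest of the three numbers $0$, $w-D$ and $V(w)$, evaluated at $w=\kappa e^{-W_t}$.

A concave function has at most countably many corners, $Y_1$ has no atoms, and $E_1e^{-Y_1}=1$. Hence (14) and dominated convergence show that $V$ is differentiable on $(0,\infty)$, so $V'(\kappa)=1/a$. For a test attaining $V(\kappa)$, the number $\pi_0$ is a supergradient of $V$ at $\kappa$. Such a test therefore has $\pi_0=1/a$ and $m_1=D\pi_1$. Conversely, every test with $\pi_0\le1/a$ and $m_1=D\pi_1$ attains $V(\kappa)$.

Since $V(0)<0<\kappa/a=V(\kappa)$, the concave non-decreasing function $V$ has exactly one zero $w_1$, and $0<w_1<\kappa$. The concave function $V(w)-w+D$ decreases from $1$ to $-\infty$, so it has exactly one zero $w_0>0$. There are two cases.

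- If $w_0<w_1$, the optimal test rejects for $w<w_0$, accepts for $w>w_1$ and continues in between. This is (2) with $k=\log(\kappa/w_0)$ and $k-h=\log(\kappa/w_1)>0$.
- If $w_0\ge w_1$, the optimal test stops after one observation and rejects for $w<D$. This is (2) with $h=0$ and $k=\log(\kappa/D)$. Here $P_0(Y_1>k)=1/a$, so $k>0$ by (3).

When $a_1=c_1$, the second constraint in (6) follows from the first. Theorem 1 therefore gives $D(a)=D$.

Ties have probability zero, so the optimal test is almost surely unique. If $Y_1$ has support $\mathbb R$, its first decision determines $k$ and $k-h$. The solution of (6) is then unique.

Finally, suppose $Y_1$ has support $\mathbb R$ and $Z$ is classical with threshold $k$. For every $r\in[0,k)$, the event $r<Y_1<k$ has positive probability. Letting $r\uparrow k$ in (8) gives
$$A^1(Z)\le1/\pi_0,\qquad \mathbf C^1(Z)\ge E_1\tau_1^1(Z)=m_1/\pi_1, \tag{15}$$
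where the right-hand sides refer to the pair $(k,k)$. If $Z$ were optimal, this pair would solve (6), contrary to uniqueness. ∎

## Appendix 4: Proof of Theorem 4

Here $Y_1\sim N(\pm I,\Delta^2)$, with the plus sign under $P_1$, and (3) holds because $a\ge3$. The constant $K$ may change from line to line.

Let $\phi(y)=y-1+e^{-y}$. This function is convex and non-negative, and on $[0,\infty)$ it is increasing and $1$-Lipschitz. For a pair $0\le h\le k$, put
$$\eta=k-h,\qquad U=\{W_N>k\},\qquad p=P_1(Y_1>\eta),\qquad x=\log(\pi_1/\pi_0).$$
Also put $h^\circ=\log(1+Ia)$.

*Preliminary estimates.* Let $\zeta$ be an $N(1,1)$ variable conditioned to be positive. Take $y\ge0$ and either sign. Under $P_0$ or $P_1$, the law of $\pm Y_1-y$, given that it is positive, is stochastically smaller than that of $\Delta\zeta$. This follows from the monotone likelihood ratio of the normal family. Conditioning on the position before a boundary is crossed, we can thus bound every overshoot below by $\Delta\zeta$.

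Since $e^{-x}=E_1(e^{-W_N}\mid U)$, Jensen's inequality gives
$$k\le x\le E_1(W_N\mid U)\le k+K\Delta. \tag{16}$$

Let $\nu=\inf\{t\ge1:W_t>0\}$. The ladder identity (Siegmund, 1985, Chapter VIII) states that $P_1(W_t>0\text{ for all }t\ge1)=1/E_1\nu$. Wald's identity gives $IE_1\nu=E_1W_\nu\le K\Delta$. The event $U$ occurs if $Y_1>\eta$ and the walk afterwards stays above $Y_1$. Hence
$$\pi_1\ge p\Delta/K. \tag{17}$$

Wald's identities also give $E_1(W_N-Y_1)=I(m_1-1)$ and $E_1e^{-(W_N-Y_1)}=1$. Therefore
$$I\,d(0)=\frac I{\pi_1}+\frac{E_1\phi(W_N-Y_1)}{\pi_1}. \tag{18}$$

*Upper bound in (a).* We bound $\phi(W_N-Y_1)$, which vanishes on $\{N=1\}$.

On $U\cap\{N>1\}$ we have $0\le W_N-Y_1\le h+(W_N-k)$. By (16), this event contributes at most $\pi_1\{\phi(h)+K\Delta\}$ to the expectation.

On $U^c\cap\{N>1\}$, the difference $Y_1-W_N$ is the sum of the two overshoots $Y_1-\eta$ and $\eta-W_N$. With $\zeta'$ an independent copy of $\zeta$, this event contributes at most
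$$p\,E\phi\{-\Delta(\zeta+\zeta')\}\le Kp\Delta^2\le K\Delta\pi_1 .$$
Here we used $\phi(-s)\le s^2e^s/2$ for $s\ge0$, and (17). Thus
$$I\,d(0)\le I/\pi_1+\phi(h)+K\Delta .$$

Take $h=h^\circ$ and the smallest $\eta\ge0$ for which $\pi_0\le1/a$. If $\eta>0$, then $\pi_0=1/a$ by continuity, so $I/\pi_1\le Iae^{-h^\circ}$. If $\eta=0$, then $p\ge1/2$, and (17) gives $I/\pi_1\le K\Delta$. Since $Iae^{-h^\circ}+\phi(h^\circ)=h^\circ$, in both cases
$$I\,D(a)\le h^\circ+K\Delta. \tag{19}$$

*The rest of (a).* Consider the optimal pair. It has $\pi_0=1/a$ by Theorem 3. Let $\mu=E_1(Y_1\mid U)\ge\eta$ and $s=x-h^\circ$.

On $U$ we have $W_N\ge Y_1$, so (16) gives $E_1(W_N-Y_1\mid U)\ge\max(x-\mu,0)$. By (18) and Jensen's inequality,
$$I\,D(a)\ge Iae^{-x}+\phi(x)-\mu=h^\circ+\phi(s)-\mu. \tag{20}$$

For $\theta>0$, Jensen's inequality gives $e^{\theta\mu}\le E_1e^{\theta Y_1}/\pi_1$. Optimising over $\theta$ yields
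$$\mu\le I+\Delta\sqrt{2\log(1/\pi_1)} .$$
With $s^-=\max(-s,0)$, we have $\log(1/\pi_1)=\log a-x\le\log(1/I)+s^-$. Also $\sqrt{2s^-}\le2+(s^-)^2/2\le2+\phi(s)$. As $\Delta\le1/2$, it follows that $\mu\le K\delta+\phi(s)/2$. Substituting in (20),
$$I\,D(a)\ge h^\circ+\phi(s)/2-K\delta .$$
This proves the lower bound on $D(a)$.

Comparison with (19) gives $\phi(s)\le K\delta$. Since $\phi(s)\ge\min(s^2,|s|)/3$, we obtain $|s|\le K\sqrt\delta$. We also obtain $\eta\le\mu\le K\delta$. By (16), $|h-x|\le\eta+K\Delta$, and so $|h-h^\circ|\le K\sqrt\delta$.

*Parts (b) and (c).* For a pair with $h=k$, (17) gives $\pi_1\ge\Delta/K$. Wald's identities and (16) give
$$I\,d(0)=E_1\phi(W_N)/\pi_1\ge E_1(W_N-1\mid U)\ge x-1. \tag{21}$$

For (b), the first inequality in (15) shows that $a\le1/\pi_0=e^x/\pi_1\le Ke^x/\Delta$. The claim follows from (21) and the second inequality in (15).

For (c), Theorem 1 with $a_1=1$ shows that $\mathbf C^1(Z)\ge d(0)$ for a pair with $h=k$ and $m_0/\pi_0=a$. Under $P_0$, Wald's identities give $Im_0=E_0\phi(-W_N)$. The integrand is at most $e^{W_N}-1$ on $U$ and at most $W_N^2/2$ on $U^c$. Hence
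$$Im_0\le\pi_1-\pi_0+K\Delta^2\le(1+K\Delta)\pi_1-\pi_0 .$$
Dividing by $\pi_0$ gives $1+Ia\le(1+K\Delta)e^x$, and (21) completes the proof. ∎

## References

Chow, Y. S., Robbins, H. and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

Gandy, A. and Lau, F. D.-H. (2013). Non-restarting cumulative sum charts and control of the false discovery rate. *Biometrika* 100, 261–268.

Kuhn, J., Mandjes, M. and Taimre, T. (2019). Practical aspects of false alarm control for change point detection: beyond average run length. *Methodology and Computing in Applied Probability* 21, 25–42.

Lau, F. D.-H. and Gandy, A. (2012). Optimality of non-restarting CUSUM charts. arXiv:1205.1937.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics* 42, 1897–1908.

Lucas, J. M. and Crosier, R. B. (1982). Fast initial response for CUSUM quality-control schemes: give your CUSUM a head start. *Technometrics* 24, 199–205.

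Mei, Y. (2008). Is average run length to false alarm always an informative criterion? *Sequential Analysis* 27, 354–376.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Annals of Statistics* 14, 1379–1387.

Moustakides, G. V. (2004). Optimality of the CUSUM procedure in continuous time. *Annals of Statistics* 32, 302–315.

Moustakides, G. V. (2014). Multiple optimality properties of the Shewhart test. arXiv:1401.3408.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Poor, H. V. (1998). Quickest detection with exponential penalty for delay. *Annals of Statistics* 26, 2179–2205.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

Ritov, Y. (1990). Decision theoretic optimality of the CUSUM procedure. *Annals of Statistics* 18, 1464–1469.

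Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Annals of Probability* 4, 914–924.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer.

Tajer, A. (2026). Pollak's minimax quickest change detection: non-asymptotic optimality. arXiv:2608.29491.

Tajer, A. and Heydari, J. (2026). Probability-maximizing change detection: finite-window optimality. arXiv:2609.02570.

Unnikrishnan, J., Veeravalli, V. V. and Meyn, S. P. (2011). Minimax robust quickest change detection. *IEEE Transactions on Information Theory* 57, 1604–1614.

Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics* 19, 326–339.
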